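# Disentangling Mixtures of Unknown Interventions by Repeating Them

Claude

*Autonomous unpublished manuscript*

## Abstract

An imprecise treatment, such as a gene edit, exposes each unit to an intervention drawn from an unknown mixture. Kumar and Sinha showed how to disentangle the mixture when the causal Bayesian network is known and all its nodes are measured. We ask whether the ability to treat a unit several times can replace this knowledge. Only one outcome is measured, and the network and the targets are unknown. Suppose that the targets do not contradict each other and that the intended one has weight at least $p$. We prove that its effect is identifiable exactly when $p>1/2$, but can be estimated uniformly over networks exactly when $p>2/3$. In between, the number of units needed is exponential in the number of components. For several heavy components, both thresholds are gaps between subset sums of the weights. Above the second threshold we determine the minimax exponent, which is a harmonic measure. If the intended edit never fails, the second threshold drops to $1/2$, and we find the minimax error up to a constant factor.

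## 1 Introduction

**Motivation:** Kumar and Sinha [KS21] model an experiment with off-target effects as a mixture of perfect interventions on a causal Bayesian network (CBN). Under positivity and an *exclusion* assumption, they recover every component from the mixture distribution. Their algorithm needs the network and measurements of all its nodes.

However, experiments are usually run because the network is unknown, and the off-target sites are often not measured. A single application of the treatment then gives only bounds. If a fraction $p$ of the units receive exactly the intended intervention, its effect on an outcome in $[0,1]$ can be ambiguous by $\min\{1,(1-p)/p\}$ [HM95].

The experimenter can also treat the same unit again. This adds off-target damage, but in a structured way: edits accumulate, and repeating an edit that is already present changes nothing.

**Question 1.1.** *Suppose that units can be treated any number of times, and that only one outcome is measured. When can the effect of a single component be recovered, with no knowledge of the network or the targets, and from how many units?*

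**Our Contributions:** We assume that the targets are compatible, which for binary networks is exactly exclusion. We also assume known lower bounds on the weights of $k$ components. The remaining weight $q$ may be spread over any number of unknown interventions. Let $\Delta$ be the smallest gap between a subset sum of the bounds that includes the desired component and one that omits it.

First, we show that the effect of this component is identifiable if and only if $\Delta>q$. Second, it can be estimated uniformly over networks if and only if $\Delta>2q$. For $q<\Delta<2q$, mixtures with $m$ components need $2^{\Theta(m)}$ units. Third, for $\Delta>2q$ the minimax error with $N$ units is $N^{-\alpha/2+o(1)}$ for an explicit $\alpha>0$, whatever the size of the network or the mixture. Finally, for $k=1$ we show that measuring every node changes neither the $2/3$ threshold nor the exponent, while guaranteeing the intended edit lowers the threshold to $1/2$.

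**Related Prior Work:** Kumar, Shiragur and Uhler [KSU24] disentangle mixtures without knowing the graph. They assume a fully measured linear Gaussian model and a fixed number of single-node interventions. Deconvolution methods for genetic screens, such as [S+15], use predicted off-target profiles. We know of no earlier study of Question 1.1.

Adding noise in order to extrapolate it away is the idea behind SIMEX [CS94] and zero-noise extrapolation [TBG17, ML25]. The closest result is due to Wang, Chen and Wang [WCW21]. They undo an unknown stochastic matrix with diagonal above $1/2$ by repeating it and summing a Neumann series. This applies to our special case in which the intended edit never fails, and there Theorem 3 improves their sample exponent to the optimal one. In the general case, undoing the treatment would return the untreated population, so a different operation is needed.

Several of our techniques are borrowed. The duality between linear estimators and two-point lower bounds goes back to Donoho and Liu [DL91]. It was combined with complex analysis in [MS13, PSW17, PW19]. Subset sums are known to be the eigenvalues of random walks on idempotent semigroups [Bro00]. Approximation of locally constant functions at a rate set by a potential is classical [Wal69]. Hiding information in a random table, as in Appendix B, is an idea of Robins and Ritov [RR97].

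## 2 Preliminaries

**Notation:** We write $[k]=\{1,\dots,k\}$ and $0^0=1$. For a power series $H(z)=\sum_r c_rz^r$, we write $[z^r]H=c_r$ and $\|H\|=\sum_r|c_r|$. This norm is submultiplicative and bounds $|H|$ on the closed unit disc. Constants may depend on the weight bounds and on fixed auxiliary parameters, but never on the network.

**Networks and Interventions:** All CBNs are finite and have finite alphabets. A CBN is *positive* if every joint value has positive probability. A *target* $t$ assigns values to some nodes, and $\mathbb E_t$ denotes expectation under $do(t)$. As in [KS21], a *mixture of interventions* consists of distinct targets $t_1,\dots,t_m$ with positive weights $\pi_1,\dots,\pi_m$ summing to $1$.

**Tools from Analysis:** We use three standard facts.

- **(F1)** [Ran95, Chapter 4] Let $G$ be holomorphic on a bounded open set and continuous on its closure. Then $\log|G(x)|$ is at most the mean of $\log|G|$ at the exit point of a Brownian motion started at $x$.
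- **(F2)** [Hör90, Theorem 4.4.2] Let $\varphi$ be subharmonic on a disc $\Omega$, and let $\int_\Omega|a|^2e^{-\varphi}<\infty$. Then $\bar\partial v=a$ has a solution with $\int_\Omega|v|^2e^{-\varphi}\le C_\Omega\int_\Omega|a|^2e^{-\varphi}$.
- **(F3)** [Ste93, §VIII.1] Let $\varphi$ be real and smooth on an interval, with $|\varphi^{(\ell)}|\ge\lambda$. Suppose that $\ell=2$, or that $\ell=1$ and $\varphi'$ is monotone. Then $|\int ae^{i\varphi}|\le C\lambda^{-1/\ell}(\sup|a|+\int|a'|)$.

## 3 Problem Formulation and Main Theorem

**Definition 3.1 (Repeated Mixture).** A unit at *dose* $r\ge0$ receives $r$ independent draws from the mixture, applied in turn. Afterwards an outcome node $Y$, with values in $[0,1]$, is measured once. We write $f(r)$ for the mean of $Y$ at dose $r$. The goal is to learn $\theta=\mathbb E_{t_1}[Y]$.

Repetition can be useless if one round undoes another.

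**Example 3.1.** Take a binary $X\to Y$ with $\mathbb P(X=1)=p$. Let the targets be $X=1$ and $X=0$, with weights $p$ and $1-p$. Every dose gives the same distribution. So the laws of $Y$ do not determine $\theta$, however close $p$ is to $1$.

**Assumption 3.1 (Compatibility).** *No two targets assign different values to the same node.*

**Remark 3.1.** For binary networks, this is the exclusion assumption of [KS21]. For larger alphabets it is stronger, and it holds for knockouts. Under it, a unit receives the union of its drawn targets.

Since the targets are unknown, we refer to components through their weights.

**Assumption 3.2 (Weight Bounds).** *We know $p_1,\dots,p_k>0$ such that $\pi_i\ge p_i$ for $i\in[k]$, and $q=1-\sum_ip_i>0$.*

For $S\subseteq[k]$, let $p(S)=\sum_{i\in S}p_i$ and $\chi_S=\mathbf 1\{1\in S\}$. Call $(S,S')$ an *opposite pair* if $1\in S$ and $1\notin S'$. Define
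$$\Delta=\min_{(S,S')\text{ opposite}}|p(S)-p(S')|.$$
For $k=1$ we write $p=p_1$, so that $\Delta=p$ and $q=1-p$. The next example shows why a majority of clean rounds need not suffice.

**Example 3.2.** Suppose that a round makes the intended edit with probability $p$, and otherwise hits a new off-target site. Let $j$ count the sites hit, and let
$$g=(-1)^j-\mathbf 1\{\text{the intended edit is absent}\}.$$
The intended edit alone gives $g=1$. At dose $r$, the mean of $g$ is $(p-q)^r-q^r$. For $p=2/3$ this vanishes at every dose, so binary outcomes with conditional means $\frac12\pm\frac g4$ are indistinguishable. A finite network cannot supply new sites forever, but a large one comes close.

An *instance* is a positive CBN with an outcome node and a mixture satisfying both assumptions. A *procedure* knows $p_1,\dots,p_k$. It chooses the doses of $N$ independent units, possibly adaptively and at random, sees their outcomes, and returns $\hat\theta$. Let
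$$R_N=\inf_{\text{procedures}}\ \sup_{\text{instances}}\mathbb E|\hat\theta-\theta|.$$
Let $N(m,\varepsilon)$ be the least number of units that gives expected error at most $\varepsilon$ on all instances with at most $m$ components.

To define the exponent, let $D_S\subset\mathbb C$ be the closed disc with centre $p(S)$ and radius $q$. Let $u(x)$ be the probability that planar Brownian motion from $x$ reaches the unit circle before $\bigcup_SD_S$. Put
$$\alpha=\min_{(S,S')\text{ opposite}}\ \max\{u(x): x\text{ lies on the segment from }p(S)\text{ to }p(S')\}.$$
If $\Delta>2q$, each of these segments contains a point whose vertical line misses all the discs. Hence $0<\alpha<1$.

**Theorem 1.** *Fix $p_1,\dots,p_k$ as in Assumption 3.2.*

1. *The laws of $Y$ at all doses determine $\theta$ in every instance if and only if $\Delta>q$.*
2. *If $\Delta\le2q$, then $R_N\ge2^{-k-4}$ for all $N$. If $q<\Delta<2q$, then $N(m,\varepsilon)=2^{\Theta(m)}$ for each fixed $\varepsilon\in(0,1/8)$.*
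3. *If $\Delta>2q$, then $R_N=N^{-\alpha/2+o(1)}$. For each $\beta\in(0,\alpha)$, Algorithm 1 has error $O(N^{-\beta/2})$ using doses $O(\log N)$.*

*All the lower bounds hold for binary networks.*

**Remark 3.2.** For $k=1$, the thresholds are $p=1/2$ and $p=2/3$. With bounds $(0.6,0.3)$ we have $\Delta=0.3>2q$ for either component, so even the minority component is recovered at a polynomial rate. With bounds $(0.45,0.3,0.15)$ the heaviest component is not identifiable, because $0.45=0.3+0.15$.

## 4 Proof of Main Theorem

We first reduce estimation to an approximation problem on the discs $D_S$, and then solve that problem. When $m$ is bounded, the discs can be replaced by real intervals of length $q$, which explains the factor of two between the thresholds. The lemmas are proved in Appendix A.

### 4.1 Reduction to an Approximation Problem

For an array $e=(e_{S,j})$, indexed by $S\subseteq[k]$ and $j\ge0$, define
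$$f_e(r)=\sum_S\sum_{j\le r}\binom rjp(S)^{r-j}q^je_{S,j},\qquad \theta_e=\sum_S\chi_Se_{S,0}.$$

**Lemma 4.1.** *Every instance has an array $e$ with $|e_{S,j}|\le2^k$, $f=f_e$ and $\theta=\theta_e$.*

Let $H=\sum c_rz^r$ have real coefficients and finite norm. For bounded $e$, the binomial theorem gives
$$\sum_rc_rf_e(r)-\theta_e=\sum_{S,j}e_{S,j}\,[w^j]\big(H(p(S)+qw)-\chi_S\big).\tag{1}$$
So we want $H$ to be close to $\chi_S$ on each $D_S$. With the first norms taken in the variable $w$, define
$$b(H)=\sum_S\|H(p(S)+qw)-\chi_S\|,\qquad\Phi(\eta)=\inf_H\big(b(H)+\eta\|H\|\big).$$

> **Algorithm 1: DISENTANGLE-BY-REPETITION**
>
> **Input:** bounds $p_1,\dots,p_k$, number of units $N$, largest dose $r_{\max}$.
>
> 1. Solve the linear program that minimizes $2^kb(H)+\|H\|/\sqrt N$ over polynomials $H=\sum_{r\le r_{\max}}c_rz^r$. If $H=0$, return $0$.
> 2. Independently give each unit dose $r$ with probability $|c_r|/\|H\|$, and measure $Y$.
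> 3. Return the average of $\|H\|\operatorname{sign}(c_r)\,Y$ over the units.

By (1) and Lemma 4.1, steps 2 and 3 applied to any $H$ give
$$\mathbb E|\hat\theta-\theta|\le2^kb(H)+\|H\|/\sqrt N.\tag{2}$$
The next two lemmas show that no procedure does much better.

**Lemma 4.2.** *Fix a mixture satisfying both assumptions, on a CBN that need not be positive. Let $g$ be a function of the nodes with $|g|\le1$. Suppose that the mean of $g$ has absolute value at most $(8N)^{-1/2}$ at every dose. Then every procedure with $N$ units has worst-case error at least $|\mathbb E_{t_1}g|/4$ over instances with this mixture.*

**Lemma 4.3.** $2^{-k-4}\,\Phi(N^{-1/2})\le R_N\le2^k\,\Phi(N^{-1/2})$.

If $\Delta\le2q$, the discs of some opposite pair share a point $z$. Then $b(H)\ge|H(z)-1|+|H(z)|\ge1$ for every $H$. This proves the first claim of Part 2.

### 4.2 Separated Discs ($\Delta>2q$)

The disc $D_{[k]}$ touches the unit circle, so we perturb the configuration. For small $\gamma$ of either sign, define $u_\gamma$ and $\alpha_\gamma$ like $u$ and $\alpha$, using discs of radius $q+\gamma$ and an outer circle of radius $1+\gamma+|\gamma|/2$.

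**Lemma 4.4.** $\alpha_\gamma\to\alpha$ *as* $\gamma\to0$.

**Lemma 4.5.** *Let $\gamma>0$ be small and $0<\beta<\alpha_\gamma$. For each $\eta\in(0,1/2]$ there is a real polynomial $H$ of degree $O(\log(1/\eta))$ with $b(H)+\eta\|H\|\le C\eta^\beta$.*

**Lemma 4.6.** *For small $\gamma<0$ and all $\eta\in(0,1]$, we have $\Phi(\eta)\ge c\,\eta^{\alpha_\gamma}$ with $c>0$.*

Together these give $\Phi(\eta)=\eta^{\alpha+o(1)}$. Part 3 now follows from Lemma 4.3 and (2).

### 4.3 Bounded Number of Components

**Lemma 4.7.** *If $\Delta>q$, there are polynomials $H_L$, for odd $L$, with $\|H_L\|\le C^L$, such that every instance with $m$ components satisfies*
$$\Big|\sum_rf(r)\,[z^r]H_L-\theta\Big|\le3^m(3/4)^L.$$

Letting $L\to\infty$ identifies $\theta$. Using $H_L$ in steps 2 and 3 of the algorithm, with $L=O(m+\log(1/\varepsilon))$, gives $N(m,\varepsilon)\le(2^m/\varepsilon)^{O(1)}$.

**Lemma 4.8.**

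1. *If $\Delta\le q$, there are two instances with different $\theta$ and the same law of $Y$ at every dose.*
2. *If $\Delta<2q$ and $\varepsilon<1/8$, then $N(m,\varepsilon)\ge2^{\Omega(m)}$.*

This completes Parts 1 and 2, and so proves Theorem 1. ∎

## 5 A Single Heavy Component

Let $k=1$. Brownian motion from $x\in(q,p-q)$ hits $D_\varnothing$ before the unit circle with probability $\ln x/\ln q$. For $D_{\{1\}}$, the corresponding probability is $\frac qp\frac{1+x}{1-x}$. A union bound gives
$$\alpha\ge1-\frac{\ln x}{\ln q}-\frac qp\cdot\frac{1+x}{1-x}.$$
Thus $\alpha>0.35$ at $p=0.9$ (take $x=0.45$) and $\alpha>0.86$ at $p=0.99$ (take $x=0.72$). As $p\to1$, the exponent approaches the parametric one.

**Measuring Every Node:** One might hope to pass the $2/3$ threshold by checking which units carry which edits. Let $R_N^{\rm all}$ be the minimax error when the procedure is told the graph and the mixture, and sees every node. Only the conditional probability tables are unknown.

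**Theorem 2.** *If $p<2/3$, then $\inf_NR_N^{\rm all}>0$. If $p>2/3$, then $R_N^{\rm all}=N^{-\alpha/2+o(1)}$.*

**Guaranteeing the Intended Edit:** Let $R_N^{\rm on}$ be defined like $R_N$, over the instances in which every target contains $t_1$.

**Theorem 3.** *If $p\le1/2$, then $R_N^{\rm on}\ge1/4$. If $p>1/2$, then*
$$R_N^{\rm on}=\Theta\big(N^{-(2p-1)/(2p)}\sqrt{\log N}\big).$$

The proofs are in Appendices B and C. In the setting of Theorem 3, the bound of [WCW21] gives error $\varepsilon$ from about $\varepsilon^{-2-2\ln2/\ln(1/(2q))}$ units. At $p=0.9$ this exponent is $2.86$, while the optimal exponent is $2p/(2p-1)=2.25$.

**Limitations and Future Directions:** The rounds must be independent and identically distributed. Our hard instances have large in-degree, so sparse networks may allow better rates. We do not determine the growth of $N(m,\varepsilon)$ at $\Delta=2q$, or the behaviour of $R_N^{\rm all}$ at $p=2/3$. We have not tested the algorithm on data.

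## 6 Conclusion

We asked whether repeating an imprecise treatment can replace knowledge of the causal network. For compatible targets, the answer depends only on the weight bounds. A component is identifiable when the relevant subset sums are separated by more than the unassigned weight. It can be estimated at a rate independent of the network when they are separated by more than twice that weight. Both conditions are necessary, and a linear estimator attains the best exponent.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

Generate a round as follows. With probability $p_i$ it has *type* $i$ and applies $t_i$. With probability $q$ it is *residual* and applies $t_i$ with conditional probability $(\pi_i-p_i)/q$, where $p_i=0$ for $i>k$.

Let $A$ be the set of types that occur, and let $j$ be the number of residual rounds. By compatibility, the mean of $Y$ given $(A,j)$ is a number $g_{A,j}\in[0,1]$ that does not depend on the dose. Put $e_{S,j}=\sum_{A\supseteq S}(-1)^{|A\setminus S|}g_{A,j}$. Möbius inversion gives $g_{A,j}=\sum_{S\supseteq A}e_{S,j}$.

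At dose $r$, the probability of having $j$ residual rounds and $A\subseteq S$ is $\binom rjp(S)^{r-j}q^j$. Hence $f=f_e$. Also $\theta=g_{\{1\},0}=\theta_e$. ∎

### A.2 Proof of Lemma 4.2

Add a binary node $Y$ with conditional mean $(1\pm g)/2$. The two values $\theta_\pm$ differ by $\mathbb E_{t_1}g$.

A coin of mean $(1+x)/2$ has KL divergence at most $x^2$ from a fair coin. By the chain rule, under either sign the transcript has divergence at most $1/8$ from the transcript with fair outcomes. By Pinsker's inequality, each is within $1/4$ of it in total variation. So the two transcripts are within $1/2$ of each other, and the two expected errors sum to at least $|\theta_+-\theta_-|/2$.

To get positivity, mix each conditional table with the uniform distribution, with weight $\zeta$. This changes $\theta$, and the law of a unit at any dose, by at most $\zeta$ times the number of nodes. We may assume $\hat\theta\in[0,1]$, so letting $\zeta\to0$ proves the claim. ∎

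### A.3 Proof of Lemma 4.3

The upper bound is (2). For the lower bound, let $\eta=N^{-1/2}/3$. Let $M$ be the supremum of $\theta_e$ over finitely supported arrays with $\sup|e_{S,j}|\le1$ and $\sup_r|f_e(r)|\le\eta$.

*Duality.* For finitely supported $e$ we have $f_e(r)\to0$, because $p(S)<1$. So $e\mapsto(e,f_e/\eta)$ embeds these arrays in a space of null sequences with the supremum norm. On the image, the functional $\theta_e$ has norm $M$. By Hahn–Banach, there are summable $y$ and $c$ with $\sum|y_{S,j}|+\eta\sum|c_r|=M$ and
$$\theta_e=\sum_{S,j}y_{S,j}e_{S,j}+\sum_rc_rf_e(r).$$
Let $H=\sum c_rz^r$. Comparison with (1) shows that $\sum|y_{S,j}|=b(H)$. Thus $M\ge\Phi(\eta)\ge\Phi(N^{-1/2})/3$.

*Realization.* Take an array $e$ as in the definition of $M$, vanishing for $j>J$. Use binary roots $Z_1,\dots,Z_k,X_1,\dots,X_n$ that equal $0$ unless targeted. The targets are $Z_i=1$ with weight $p_i$, and $X_l=1$ with weight $q/n$. Set
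$$g=2^{-k}\sum_{S\supseteq A}e_{S,j},\qquad A=\{i:Z_i=1\},\quad j=\sum_lX_l.$$
Replacing $j$ by the number of residual rounds leaves $g$ unchanged, unless two of the first $J+1$ residual rounds hit the same node. So at every dose the mean of $g$ is within $2(J+1)^2/n$ of $2^{-k}f_e(r)$. For large $n$, Lemma 4.2 gives $R_N\ge2^{-k}\theta_e/4$. Hence $R_N\ge2^{-k-2}M\ge2^{-k-4}\Phi(N^{-1/2})$. ∎

### A.4 Proof of Lemma 4.4

It suffices to show that $u_\gamma\to u$ uniformly on $[0,1-q]$. Use one Brownian path for both configurations. The chance that it comes within $\sigma$ of the point $1$ before leaving $\{|z|<2\}$ tends to $0$ with $\sigma$, uniformly in the starting point.

Fix $\sigma$. Outside the $\sigma/2$-neighbourhood of $1$, the discs and the unit circle are at some distance $d>0$. Stop the path when it first comes within $2|\gamma|$ of a disc or of the unit circle. Neither outcome is decided before this time.

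As $\gamma\to0$, with probability tending to $1$, the path then gets $2|\gamma|$ inside that disc, or $2|\gamma|$ outside the unit circle, before moving a distance $\min(d,\sigma)/4$. If the stopping point is at least $\sigma$ from $1$, both outcomes are then decided and agree. Let $\gamma\to0$ and then $\sigma\to0$. ∎

### A.5 Proof of Lemma 4.5

Let $\Omega=\{|z|<1+3\gamma/2\}$. The function $u_\gamma$ is continuous on $\overline\Omega$ and equals $1$ on $\partial\Omega$. It vanishes on the enlarged discs, and is nonnegative and harmonic elsewhere. Hence it is subharmonic on $\Omega$.

*Separation.* We claim that no component of $O=\{u_\gamma<\alpha_\gamma\}$ contains both centres of an opposite pair. Otherwise, join them by a path in $O$. By symmetry, its reflection in the real axis is also in $O$, and the two paths form a closed curve. Each point of the segment between the centres lies on this curve or has odd winding number. The maximum principle then gives $u_\gamma<\alpha_\gamma$ on the whole segment, contradicting the definition of $\alpha_\gamma$.

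*A smooth solution.* Let $O_1$ be the union of the components of $O$ that contain some $p(S)$ with $1\in S$. The set $O_1\cap\{u_\gamma\le\beta\}$ is compact. Choose a smooth $\psi$, compactly supported in $O_1$, that equals $1$ near this set. Then $\psi=\chi_S$ on the enlarged disc about $p(S)$, and $u_\gamma\ge\beta$ on the support of $\bar\partial\psi$.

*A holomorphic solution.* Let $L=\ln(1/\eta)$. By (F2) with $\varphi=2Lu_\gamma$, there is a $v$ with $\bar\partial v=\bar\partial\psi$ and
$$\int_\Omega|v|^2e^{-2Lu_\gamma}\le Ce^{-2L\beta}.$$
The function $H=\psi-v$ is holomorphic. On each enlarged disc $u_\gamma=0$, so $H-\chi_S$ has $L^2$ norm $O(\eta^\beta)$ there. On $\Omega$ we have $u_\gamma\le1$, so $H$ has $L^2$ norm $O(\eta^{\beta-1})$. Cauchy's estimates on smaller concentric discs give
$$b(H)\le C\eta^\beta,\qquad|c_r|\le C\eta^{\beta-1}(1+\gamma)^{-r}.$$

Delete the terms of degree above $L/\ln(1+\gamma)$. They have total norm $O(\eta^\beta)$. Since $\|(p(S)+qw)^r\|\le1$, this changes $b(H)$ by $O(\eta^\beta)$. Finally, taking real parts of the coefficients increases neither $b(H)$ nor $\|H\|$. ∎

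### A.6 Proof of Lemma 4.6

Let $M=b(H)+\eta\|H\|$. Then $|H-\chi_S|\le M$ on $D_S$, and $|H|\le M/\eta$ on the unit disc. By Cauchy's estimate, $|H'|\le M/|\gamma|$ on the shrunken discs, and $|H'|\le2M/(|\gamma|\eta)$ for $|z|\le1-|\gamma|/2$. So (F1) gives
$$|H'(x)|\le(2M/|\gamma|)\,\eta^{-u_\gamma(x)}.$$
Integrating along the segment that attains $\alpha_\gamma$, we get
$$1-M\le|H(p(S))-H(p(S'))|\le(2M/|\gamma|)\,\eta^{-\alpha_\gamma}.$$
Hence $M\ge|\gamma|\eta^{\alpha_\gamma}/3$. ∎

### A.7 Proof of Lemma 4.7

Apply the Möbius inversion of A.1 with all $m$ components as types. With $\pi(B)=\sum_{i\in B}\pi_i$, it gives
$$f(r)=\sum_{B\subseteq[m]}a_B\,\pi(B)^r,\qquad\theta=\sum_{B\ni1}a_B,\qquad\sum_B|a_B|\le3^m.$$
If $S=B\cap[k]$, then $\pi(B)$ lies in $I_S=[p(S),p(S)+q]$. Since $\Delta>q$, the intervals of opposite pairs are disjoint. By Weierstrass's theorem, some real polynomial $P$ is within $1/8$ of $\chi_S$ on each $I_S$. Put
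$$H_L=\sum_{i>L/2}\binom LiP^i(1-P)^{L-i}.$$
Where $|P|\le1/8$, we have $|H_L|\le2^L(9/64)^{L/2}=(3/4)^L$. By symmetry, the same bound holds for $|1-H_L|$ where $|1-P|\le1/8$. Summing against the $a_B$ gives the stated error. Finally, $\|H_L\|\le(1+2\|P\|)^L$. ∎

### A.8 Proof of Lemma 4.8

Let $(S,S')$ be an opposite pair that attains $\Delta$.

*Part 1.* Take independent fair binary roots $X_i$ and targets $X_i=1$, with weights $p_1,\dots,p_k,\Delta,q-\Delta$. Omit any zero weight. If $\Delta>0$, add the index of weight $\Delta$ to the lighter of $S$ and $S'$. In either case we get sets $B\ni1$ and $B'\not\ni1$ with $\pi(B)=\pi(B')$.

Let $\phi_B=\prod_{i\notin B}2(1-X_i)$. Its mean is $1$ if all the targeted indices lie in $B$, and $0$ otherwise. Give a binary $Y$ the conditional mean $\frac12\pm2^{-k-4}(\phi_B-\phi_{B'})$. Both networks are positive. In both, $f(r)=1/2$ for every $r$, while $\theta=\frac12\pm2^{-k-4}$.

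*Part 2.* Use the network and mixture of A.3 with $n=m-k$. A residual round acts on functions of $j=\sum_lX_l$ by the sup-norm contraction
$$(Th)_j=(j/n)h_j+(1-j/n)h_{j+1}.$$
Let $z_0$ be the midpoint of $p(S)$ and $p(S')$. Write $z_0=p(S)+q\xi$, so that $|\xi|=\Delta/(2q)<1$. Choose $\lambda\in(0,1)$ with $\rho=(|\xi|+\lambda)/(1-\lambda)<1$, and let $J=\lfloor\lambda n\rfloor$. Define
$$h_0=1,\qquad h_{j+1}=\frac{\xi-j/n}{1-j/n}\,h_j\quad(j<J),\qquad h_j=0\quad(j>J).$$
Then $|h_j|\le\rho^j$. Moreover $Th-\xi h$ vanishes except at $J$, where its absolute value is at most $\rho^J$.

The operator $K=p(S)I+qT$ is a contraction, and $0\le z_0\le1-q$. Telescoping gives
$$|(K^rh)_0-z_0^r|\le q\rho^J\sum_{i<r}z_0^i\le\rho^J.$$
Note that $(K^rh)_0$ is the mean of $\mathbf 1\{A\subseteq S\}h_j$ at dose $r$. Construct $h'$ from $S'$ in the same way, using $-\xi$. Then
$$g=\tfrac12\big(\mathbf 1\{A\subseteq S\}h_j-\mathbf 1\{A\subseteq S'\}h'_j\big)$$
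has mean at most $\rho^J$ in absolute value at every dose, and $\mathbb E_{t_1}g=1/2$. By Lemma 4.2, error below $1/8$ requires $N>\rho^{-2J}/8$. ∎

## B Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, we first reveal only the intended site and then all the other nodes.

**Revealing the intended site.** Fix a small $\gamma>0$ and let $q'=q-\gamma$. Consider an idealized unit with two bits $Z,W$ and a counter $j$, all initially $0$. A round does one of three things:

- with probability $p$, it sets $Z=1$;
- with probability $\gamma$, it sets $Z=W=1$;
- with probability $q'$, it increments $j$.

Take finitely supported sequences $d,e$ bounded by $1$. Let $Y$ be binary with mean $(1\pm g)/2$, where $g=Z(e_j+(1-W)d_j)/2$. The mean of $g$ at dose $r$ is $F(r)/2$, where
$$F(r)=\sum_{j\le r}\binom rjq'^j\Big[(p^{r-j}-0^{r-j})d_j+((p+\gamma)^{r-j}-0^{r-j})e_j\Big].$$

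Suppose that $(Z,Y)$ is observed. When $Z=0$ we have $g=0$, and at positive doses $\mathbb P(Z=1)\ge p$. So the law of $(Z,Y)$ has divergence at most $F(r)^2/(4p)$ from the law in which $Y$ is a fair coin. Put $\eta=\min\{1,\sqrt{p/(2N)}\}$. If $\sup|F|\le\eta$, the argument of A.2 gives error at least $(d_0+e_0)/8$.

Let $M$ be the supremum of $d_0+e_0$ under these constraints. The Hahn–Banach argument of A.3 gives an $H$ with $\eta\|H\|\le M$ and
$$|H(z+p)-H(z)-1|\le M,\qquad|H(z+p+\gamma)-H(z)-1|\le M\qquad(|z|\le q').$$
Put $G(z)=H(z+\gamma)-H(z)$. Comparing the two bounds at the same point gives $|G|\le2M$ for $|z-p|\le q'$. Comparing the first at $z+\gamma$ with the second at $z$ gives $|G|\le2M$ for $|z|\le q-2\gamma$. Also $|G|\le2M/\eta$ for $|z|\le1-\gamma$. By (F1),
$$\gamma(1-M)\le\int_0^\gamma\big(H(x+p)-H(x)\big)dx=\int_0^pG(x)\,dx\le2M\eta^{-\alpha_{-2\gamma}}.$$
So $M\ge\gamma\eta^{\alpha_{-2\gamma}}/3$. If $p<2/3$ and $\gamma$ is small, the shrunken discs cover $[0,p]$, and then $\alpha_{-2\gamma}=0$. If $p>2/3$, Lemma 4.4 gives the exponent as $\gamma\to0$.

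**Revealing every node.** We now build a binary network whose other nodes carry almost no information. It has a root $Z$ with natural value $0$, a string $U$ of $n$ fair root bits, and two blocks $W_1,\dots,W_n$ and $X_1,\dots,X_n$. The natural values of the blocks are given by row $U$ of a table. As a prior, we draw the table entries independently from Bernoulli$(\mu)$, with $\mu\le1/2$.

The targets are $\{Z=1\}$, $\{Z=1,W_l=1\}$ and $\{X_l=1\}$, with weights $p$, $\gamma/n$ and $q'/n$. Let $W$ indicate that the first block differs from its natural values. Let $j$ count the differences in the second block. Define $Y$ as above, with all other nodes as parents. The graph, the mixture and $\theta_\pm$ do not depend on the table.

Except with probability $N^22^{-n}$, the units have distinct values of $U$. So we may treat their table rows as independent. Fix $\delta>0$, and let $d,e$ vanish above $J$.

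- *Large doses.* If $n\ge2r_0$, each of the first $r_0$ rounds increases $j$ with conditional probability at least $q'/4$, and $j$ never decreases. So we can fix $r_0$ such that $j>J$ with probability at least $1-\delta$ at every dose above $r_0$. On that event $Y$ is a fair coin.
- *Doses up to $r_0$.* Take $\mu$ small and then $n$ large. With probability at least $1-\delta$, all hits land on distinct nodes of natural value $0$, so $W$ and $j$ take their idealized values. One uniformly placed hit multiplies the law of a Bernoulli$(\mu)$ block by $(\text{number of ones})/(\mu n)$, which tends to $1$ in $L^1$. By the triangle inequality, given the kinds of the rounds, the blocks are within $\delta$ of independent Bernoulli$(\mu)$ bits in total variation.

Thus each unit's record is within $O(\delta)$ of one of two things: a record whose law does not depend on the sign, or the idealized $(Z,Y)$ together with independent noise. For fixed $N$, let $\delta\to0$, and restore positivity as in A.2. This gives $R_N^{\rm all}\ge M/8$. ∎

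## C Proof of Theorem 3

Let $g_j\in[0,1]$ be the mean outcome under $t_1$ together with $j$ residual rounds. Since every target contains $t_1$,
$$\theta=g_0,\qquad f(r)=\sum_{j\le r}\binom rjp^{r-j}q^jg_j\quad(r\ge1).\tag{3}$$
For $p>1/2$, put $\kappa=(2p-1)/(2q)$ and $L=(q/p)\ln N$. We may assume that $L$ is large. Note that
$$e^{L/2}N^{-1/2}=e^{-\kappa L}=N^{-(2p-1)/(2p)}.$$

**Upper bound.** Let $B_L(z)=(1-z)^2\exp(-Lz/(1-z))$. On the unit disc, $\operatorname{Re}\frac z{1-z}>-\frac12$. Hence $|B_L|\le4e^{L/2}$ and $|B_L'|\le(4+L)e^{L/2}$. Apply Cauchy–Schwarz and Parseval, using $B_L$ for the coefficients up to degree $L$ and $B_L'$ for the rest. This gives $\|B_L\|\le C\sqrt L\,e^{L/2}$.

Direct substitution shows that $B_L(p+qw)=q^2e^{-Lp/q}B_{L/q}(w)$. Therefore $\|B_L(p+qw)\|\le C\sqrt L\,e^{-\kappa L}$.

Run steps 2 and 3 of Algorithm 1 with $H=1-B_L$, which has no constant term. By (3), the bias is at most $\|B_L(p+qw)\|$. The standard deviation is at most $\|B_L\|/\sqrt N$. Both are $O(\sqrt L\,e^{-\kappa L})$.

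**Lower bound.** Let $(g_j)$ be any real sequence with $|g_j|\le1$ and $g_j\to0$, for which the sums in (3) have absolute value at most $N^{-1/2}/3$. We claim that $R_N^{\rm on}\ge|g_0|/4$. Truncate the sequence far out. Use the targets $\{Z=1\}$ with weight $p$ and $\{Z=1,X_l=1\}$ with weight $q/n$, and the function $Zg_j$ with $j=\sum_lX_l$. For large $n$, Lemma 4.2 applies as in A.3.

For $p\le1/2$, take $g_j=(-\rho p/q)^j$ with $\rho<1$ close to $1$. The sums equal $(p(1-\rho))^r$, so $R_N^{\rm on}\ge1/4$.

For $p>1/2$, let $\omega(s)$ be the multiple of $(s-\frac12)(s+\kappa)/(s+\kappa+1)^2$ with $\omega(0)=1$. For $\tau\in\{1,q\}$, define
$$\psi_\tau(w)=\omega(s)e^{-Ls},\qquad s=1+\frac w{\tau(1-w)}.$$
The unit disc maps onto $\operatorname{Re}s>\sigma_\tau$, where $\sigma_1=\frac12$ and $\sigma_q=-\kappa$. So $\psi_\tau$ is bounded, and its coefficients tend to $0$. We claim that
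$$\sup_j\big|[w^j]\psi_\tau\big|\le CL^{-1/2}e^{-L\sigma_\tau}.\tag{4}$$

To prove this, parametrize the circle by $w=(iy-1)/(iy+1)$ and put $\Lambda=L/(2\tau)$. Then
$$[w^j]\psi_\tau=\frac{(-1)^je^{-L\sigma_\tau}}\pi\int_{\mathbb R}a(y)\,e^{i(2j\arctan y-\Lambda y)}dy,\qquad a(y)=\frac{\omega(\sigma_\tau+iy/(2\tau))}{1+y^2}.$$
Since $\omega(\sigma_\tau)=0$, we have $|a|+|ya'|\le C\min(|y|,y^{-2})$. There are two cases.

- If $j\le\Lambda/4$, the derivative of the phase is at most $-\Lambda/2$ and is monotone on each half-line. By (F3), the integral is $O(1/\Lambda)$.
- If $j>\Lambda/4$, the second derivative has absolute value at least $\Lambda|y|/(1+y^2)^2$. By (F3), the range $t\le|y|\le2t$ contributes $O(\Lambda^{-1/2}\min(t^{1/2},t^{-1/2}))$. Summing over dyadic $t$ gives $O(\Lambda^{-1/2})$.

This proves (4).

Now define $G(w)=\sum_jg_jw^j=(1-\psi_q(w))/(1+pw/q)$. The point $w=-q/p$ lies in the open unit disc and maps to $s=0$, so the numerator vanishes there. It follows that
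$$g_j=\sum_{i>j}(-q/p)^{i-j}\,[w^i]\psi_q.$$
Hence $g_j\to0$, and $|g_j|\le CL^{-1/2}e^{\kappa L}$ by (4). Also $g_0=1-\omega(1)e^{-L}\ge1/2$.

The sums in (3), including the one for $r=0$, have generating function
$$\frac1{1-pz}\,G\Big(\frac{qz}{1-pz}\Big)=1-\psi_1(z).$$
By (4), they are $O(L^{-1/2}e^{-L/2})$ for $r\ge1$. Divide the sequence by a large constant times $L^{-1/2}e^{\kappa L}$. It then meets the conditions stated at the start of the lower bound, with $g_0\ge c\sqrt L\,e^{-\kappa L}$. This matches the upper bound. ∎
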